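\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Optimal Distributed Learning in Stochastic Non-cooperative Games\\ without Information Exchange or a Common Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider strongly monotone games in which each player sees only noisy values of its own cost. Li, Sheng, Peng and Wang showed that synchronized players with three times continuously differentiable costs approach the Nash equilibrium with mean squared error $O(T^{-1/2})$ after $T$ rounds. We let each player act on a private clock of unknown speed. Besides a Lipschitz condition on the gradients, we require smoothness of order $s>2$ only in each player's own action. We give an algorithm with error $O(T^{-(s-1)/s})$, which is $O(T^{-2/3})$ under their assumptions. Each player perturbs its action in a sparse set of time slots and takes a median to discard the slots disturbed by its rivals. The exponent is optimal even for a center that controls all players. For synchronized players with action dimensions $m_1,\ldots,m_N$, we also show that the minimax error has order $(\sum_i m_i^{(2s-2)/(2s-1)})^{2-1/s}\,T^{-(s-1)/s}$.
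\end{abstract}

\section{Introduction}\label{sec:intro}
Firms in a market and users of a congested network each minimize a cost that their rivals also influence. Often they know neither the cost functions nor one another's actions, and they do not revise their decisions at the same moments. We ask how fast such players can learn a Nash equilibrium from noisy observations of their own costs.

For strongly monotone games, Bravo et al.~\cite{bravo} obtained mean squared error $O(T^{-1/3})$ after $T$ rounds. Li et al.~\cite{li} combined simultaneous perturbation~\cite{spall} with mirror descent. For $0\le p\le1$, their main theorem gives error $O(n^{-(p+1)/2})$ after $n$ periods when period $n$ uses order $n^p$ rounds. Since $T\asymp n^{p+1}$, this is $O(T^{-1/2})$, and their bound for $p>1$ is weaker in terms of $T$. The exponent $1/2$ was also reached in~\cite{dfr,ba,tk}. The faster two-point rate in~\cite{tk} uses exact cost values.

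All these algorithms are synchronous, and Li et al.\ leave asynchronous updates as an open direction. H\'eliou et al.~\cite{heliou} allow delayed rewards. Wang et al.~\cite{wang} allow update times that need not have limiting frequencies, as ours do, but they impose a dominance condition on the game.

More is known for a single decision maker. Higher-order differences exploit smoothness of order $s$~\cite{fabian}, and the optimal exponent is $(s-1)/s$~\cite{pt}. In dimension $d$, the upper bound $(d^2/T)^{(s-1)/s}$ of~\cite{akhavan} was recently shown to be sharp~\cite{zhang,loginov}. Such estimators have also been used in centralized saddle-point problems~\cite{bez}. They rely on one party controlling the whole perturbation. A player without a common clock cannot tell when its rivals are perturbing, and their perturbations bias its estimate.

Our approach treats this interference as a collision on a shared channel. Each player perturbs only in a few slots, placed on a logarithmic time scale, where an unknown clock speed becomes an unknown shift. Most of these slots are free of collisions, and a median removes the effect of the others. The slot patterns borrow from random access~\cite{aloha} and from protocol sequences~\cite{massey,zsw}. The robustness of the geometric median is classical (see~\cite{minsker}), and medians have been used against heavy-tailed gradient noise in games~\cite{sun}.

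We obtain three results.
\begin{itemize}
\item Players with private clocks, who know their own indices, reach error $O(T^{-(s-1)/s})$ for every $s>2$ (Theorem~\ref{thm:main}(a)). Higher-order smoothness is needed only in each player's own action, and all actions can be kept feasible.
\item Anonymous players lose only a logarithmic factor. This remains true if they know neither the number of players nor the monotonicity, Lipschitz and noise constants (Theorem~\ref{thm:main}(b),(c)).
\item In the synchronous model of~\cite{li}, we determine the minimax error for large $T$ up to a factor depending only on $s$ (Theorem~\ref{thm:minimax}). With $N$ players of equal dimension, it exceeds the single-agent rate in the same total dimension by the factor $N^{1/s}$.
\end{itemize}

Section~\ref{sec:PF} describes the model. Section~\ref{sec:SL} develops the algorithm and proves its rate, Section~\ref{sec:MR} establishes optimality, and Section~\ref{sec:con} lists what remains open.

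\section{Problem Formulation}\label{sec:PF}
We first describe the game and the clocks, and then state the assumptions.

\subsection{Problem Statement}
Player $i\in\{1,\ldots,N\}$ has a strategy set $X_i\subset\R^{m_i}$ and a cost $f_i(x_i,x_{-i})$. Put $X=\prod_iX_i$ and $d=\sum_im_i$. Let $D_i$ be the diameter of $X_i$, and let $D^2=\sum_iD_i^2$. Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm.

\begin{definition}
A profile $x^*\in X$ is a Nash equilibrium if $x_i^*$ minimizes $f_i(\cdot,x_{-i}^*)$ over $X_i$ for every $i$.
\end{definition}

The game is played in rounds $t=1,2,\ldots$. Player $i$ is active in rounds $t_i(1)<t_i(2)<\cdots$, called its \emph{ticks}. At a tick it chooses an action, which stays in force until its next tick. It then observes $F_i(y;\xi_i^t)$, where $y$ is the action profile in force in that round. The noise vectors $(\xi_1^t,\ldots,\xi_N^t)$ are independent across rounds and independent of the players' randomization. A player can count its own ticks, but it does not observe $t$ or anything about its rivals. The case $t_i(n)=n$ is the \emph{common clock}.

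Each player maintains a \emph{strategy} $x_i(t)\in X_i$ and plays either this strategy or a small perturbation of it. As in~\cite{li}, the error is $\E\|x(T)-x^*\|^2$. It measures the strategies, not the perturbed actions. Also as in~\cite{li}, perturbed actions may lie slightly outside $X_i$; Remark~\ref{rem:feasible} shows how to avoid this.

\subsection{Assumptions}
Fix $s>2$ and write
\[
r=\lceil s\rceil-1,\qquad a=\frac{s-1}{s},\qquad \phi_i=\nabla_{x_i}f_i,\qquad \phi=(\phi_1,\ldots,\phi_N).
\]
For some $h_0>0$, player $i$ may act in the set $X_i^+$ of points within distance $rh_0$ of $X_i$.

\begin{assumption}\label{as:1}
For every player $i$:\\
(a) $X_i$ is nonempty, convex and compact.\\
(b) For all $x_{-i}\in\prod_{j\ne i}X_j$, the function $f_i(\cdot,x_{-i})$ is $r$ times differentiable on $X_i^+$. Its gradient has norm at most $G$, and its $r$-th derivative is H\"older continuous with exponent $s-r$ and constant $L$.\\
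(c) For all $y\in\prod_jX_j^+$, the observation $F_i(y;\xi_i^t)$ has mean $f_i(y)$ and variance at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:2}
The map $\phi$ is continuous on $X$, and there is $\mu>0$ such that $\langle\phi(x)-\phi(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'\in X$.
\end{assumption}

The game then has a unique Nash equilibrium $x^*$, characterized by~\cite{fp}
\begin{equation}\label{eq:VI}
\langle\phi_i(x^*),x_i-x_i^*\rangle\ge0\qquad\text{for all $i$ and all }x_i\in X_i.
\end{equation}
The last assumption is needed only for private clocks.

\begin{assumption}\label{as:3}
(a) There are a nonnegative matrix $A$ and a number $\Lambda\ge\max\{\|A\|,\mu\}$ such that $\|\phi_i(x)-\phi_i(x')\|\le\sum_jA_{ij}\|x_j-x_j'\|$ for all $i$ and all $x,x'\in X$.\\
(b) The ticks are fixed in advance. There are speeds $\rho_i\in(0,1]$ and a constant $B$, all unknown to the players, such that $|\rho_it_i(n)-n|\le Bn^{2/3}$ for all $i$ and $n$.
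\end{assumption}

Part (a) holds for some $\Lambda$ exactly when $\phi$ is Lipschitz. The setting of~\cite{li} is a special case of ours, with $s=3$, $\rho_i=1$, $B=0$, and $\mu=\beta/2$ in their notation.

We put $\kappa=\Lambda/\mu$ and $\rho=\min_i\rho_i$. The letters $c,C$ denote positive constants depending only on $s$. The letter $P$ denotes a quantity bounded by a polynomial in $d,D,G,\sigma,\Lambda,B,1/\mu,1/\rho,1/h_0$, where the polynomial depends only on $s$. These may change from line to line.

\begin{example}
On $[-1,1]^2$, let $f_1=x_1^2+x_1|x_2|$ and $f_2=x_2^2+x_2|x_1|$. These costs are not jointly differentiable. They satisfy our conditions for every $s$, with $L=0$, $\mu=1$ and $\Lambda=3$. The Cournot game of~\cite{li} also has $L=0$, since its costs are quadratic.
\end{example}

\section{Stochastic Learning}\label{sec:SL}
We analyze the gradient estimate and the update rule separately, and then combine them through a schedule of perturbations.

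\subsection{Unilateral Perturbation}
Fix $x\in X$ and suppose that the rivals of player $i$ stay at $x_{-i}$. A \emph{probe} of radius $h\le h_0$ takes $2r$ ticks. The player draws $U$ uniformly from the unit sphere of $\R^{m_i}$, plays $x_i\pm lhU$ for $l=1,\ldots,r$, and observes costs $Y_l^\pm$. The output is
\[
\Gamma=\sum_{l=1}^rw_l\,\frac{m_i(Y_l^+-Y_l^-)}{2lh}\,U,\qquad w_l=(-1)^{l-1}\binom rl .
\]
This is a standard combination of spherical smoothing~\cite{fkm} and extrapolation over several radii~\cite{fabian,zhang}. For a budget of $\nu\ge1$ probes we use the radius
\[
h_i(\nu)=\min\Big\{h_0,\Big(\frac{m_i^2\sigma^2}{L^2\nu}\Big)^{1/(2s)}\Big\},
\]
with $h_i(\nu)=h_0$ if $L=0$. Let $V=G^2+\sigma^2/h_0^2$.

\begin{lemma}\label{lem:probe}
Under Assumption~\ref{as:1}, $\|\E\Gamma-\phi_i(x)\|\le CLh^{s-1}$ and $\E\|\Gamma\|^2\le Cm_i^2(G^2+\sigma^2/h^2)$. For $h=h_i(\nu)$,
\begin{equation}\label{eq:mse}
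\|\E\Gamma-\phi_i(x)\|^2+\frac{\E\|\Gamma\|^2}{\nu}\le CL^{2/s}\Big(\frac{m_i^2\sigma^2}{\nu}\Big)^a+\frac{Cm_i^2V}{\nu}.
\end{equation}
In particular, the right side bounds the mean squared error of the average of $\nu$ probes.
\end{lemma}
\begin{proof}
Let $f=f_i(\cdot,x_{-i})$ and let $Z$ be uniform in the unit ball. The divergence theorem gives $\frac{m_i}{lh}\E[f(x_i+lhU)U]=\E\nabla f(x_i+lhZ)$. By the symmetry of $U$,
\[
\E\Gamma=\sum_{l=1}^rw_l\,\E\nabla f(x_i+lhZ).
\]
Fix $Z$. By Taylor's formula, $\nabla f(x_i+lhZ)$ is within $L(rh\|Z\|)^{s-1}$ of $p(l)$, where $p$ is a polynomial of degree at most $r-1$ with $p(0)=\phi_i(x)$. The $r$-th finite difference of $p$ vanishes, so $\sum_lw_lp(l)=p(0)$. This proves the bias bound.

The second moment bound follows from $\E[(Y_l^+-Y_l^-)^2\mid U]\le2\sigma^2+(2lhG)^2$. Substituting $h_i(\nu)$ gives~\eqref{eq:mse}.
\end{proof}

\begin{remark}[Feasible actions]\label{rem:feasible}
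Suppose that $X_i$ contains a ball with center $o_i$ and radius $R_i\ge rh_0$. Using the inward shift of~\cite{bravo}, the player can play
\[
x_i+lh\big((o_i-x_i)/R_i\pm U\big)
\]
instead. These points are convex combinations of $x_i$ and $o_i\pm R_iU$, so they lie in $X_i$. In the proof above, $Z$ is replaced by $Z+(o_i-x_i)/R_i$, whose norm is at most $D_i/R_i$.

Hence Lemma~\ref{lem:probe} and all upper bounds below hold with $L$ replaced by $L\max_i(D_i/R_i)^{s-1}$, and Assumption~\ref{as:1} is needed only on $X$. If $X_i$ has empty interior, the player works in its affine hull. The component of $\phi_i$ orthogonal to that hull plays no role.
\end{remark}

\begin{remark}
The following calculation explains why the rivals should stay still. Suppose that $f_1$ contains the term $x_1x_2^2$ and that player 2 perturbs independently with mean zero and variance $h^2$. The slope seen by player 1 then shifts by $h^2$, whatever difference formula it uses. Balancing $h^4$ against a variance $1/(Th^2)$ gives $T^{-2/3}$. This is enough for the exponent at $s=3$, but it gains nothing from further smoothness.
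\end{remark}

\subsection{Asynchronous Projected Descent}
Suppose that each player's rounds are divided into consecutive intervals, called its \emph{epochs}. Different players use different divisions. During an epoch $I$ of player $i$, its strategy has a constant value $x_I$. In its next epoch the value is
\begin{equation}\label{eq:update}
x_I+\Delta_I=\mathcal P_{X_i}(x_I-\gamma_Ig_I),
\end{equation}
where $\mathcal P_{X_i}$ is the Euclidean projection, $\gamma_I>0$ is a step size and $g_I$ is a gradient estimate. Let $|I|$ be the number of rounds in $I$, and let $I_i(t)$ be the epoch of player $i$ containing $t$. Define
\[
W_I=\frac{|I|}{\gamma_I},\qquad \omega_I=\max_{t,t'\in I}\|\phi_i(x(t))-\phi_i(x(t'))\|,\qquad \gamma_*=\frac{\mu}{2304\Lambda^2}.
\]
We use two conditions on the epochs.
\begin{itemize}
\item[(E1)] $\gamma_I\le\gamma_*$, and $W_{I'}-W_I\le\mu|I'|/2$ when $I'$ is the epoch following $I$.
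\item[(E2)] $|I|\le2|J|$ whenever the epochs $I$ and $J$ share a round.
\end{itemize}
By (E2), an epoch meets at most three epochs of any other player. The next bound is deterministic.

\begin{proposition}\label{prop:descent}
Let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}(a) hold. Let $t_0<T$ be rounds such that no epoch contains both, and let (E1) and (E2) hold for the epochs meeting $[t_0,T]$. Suppose that each epoch $I\subset(t_0,T)$ of each player $i$ satisfies
\begin{equation}\label{eq:err}
\|g_I-\phi_i(x(t))\|\le3\omega_I+e_I\qquad\text{for all }t\in I.
\end{equation}
Then, with the last sum running over the epochs of all players,
\[
\sum_iW_{I_i(T)}\|x_i(T)-x_i^*\|^2\le4\sum_iW_{I_i(t_0)}D_i^2+\frac{16}{\mu}\sum_{I\subset(t_0,T)}|I|e_I^2.
\]
\end{proposition}
\begin{proof}
Write $z(t)=x(t)-x^*$ and $\psi(t)=\phi(x(t))-\phi(x^*)$.

\emph{One round.} Let $I\subset(t_0,T)$ be an epoch of player $i$ and let $t\in I$. Put $z_I=x_I-x_i^*$ and $\zeta=g_I-\phi_i(x(t))$. By~\eqref{eq:VI} and the optimality condition for the projection,
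\[
\langle\psi_i(t)+\zeta,z_I+\Delta_I\rangle\le\langle g_I,z_I+\Delta_I\rangle\le\frac{\|z_I\|^2-\|z_I+\Delta_I\|^2-\|\Delta_I\|^2}{2\gamma_I}.
\]
Young's inequality gives
\[
|\langle\psi_i(t)+\zeta,\Delta_I\rangle|\le\frac{\|\Delta_I\|^2}{4\gamma_I}+2\gamma_*\|\psi_i(t)\|^2+2\gamma_*\|\zeta\|^2,\qquad
|\langle\zeta,z_I\rangle|\le\frac\mu4\|z_I\|^2+\frac{\|\zeta\|^2}{\mu}.
\]
Since $2\gamma_*\le1/\mu$ and $\|\zeta\|^2\le18\omega_I^2+2e_I^2$, we obtain
\begin{equation}\label{eq:round}
\begin{split}
\langle\psi_i(t),z_I\rangle\le{}&\frac{\|z_I\|^2-\|z_I+\Delta_I\|^2}{2\gamma_I}-\frac{\|\Delta_I\|^2}{4\gamma_I}\\
&+2\gamma_*\|\psi_i(t)\|^2+\frac\mu4\|z_I\|^2+\frac{36\omega_I^2+4e_I^2}{\mu}.
\end{split}
\end{equation}
In the two epochs $I_i(t_0)$ and $I_i(T)$ we use instead
\begin{equation}\label{eq:ends}
\langle\psi_i(t),z_I\rangle\le2\gamma_*\|\psi_i(t)\|^2+\frac{\|z_I\|^2}{8\gamma_I}.
\end{equation}

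\emph{One player.} Number the epochs of player $i$ as $I_0=I_i(t_0),I_1,\ldots,I_q=I_i(T)$. Summation by parts and (E1) give
\begin{align*}
\sum_{k=1}^{q-1}\frac{W_{I_k}}2\big(\|z_{I_k}\|^2-\|z_{I_{k+1}}\|^2\big)
&=\frac{W_{I_0}}2\|z_{I_1}\|^2+\sum_{k=1}^q\frac{W_{I_k}-W_{I_{k-1}}}2\|z_{I_k}\|^2-\frac{W_{I_q}}2\|z_{I_q}\|^2\\
&\le\frac{W_{I_0}}2D_i^2+\frac\mu4\sum_{k=1}^{q-1}|I_k|\,\|z_{I_k}\|^2-\frac38W_{I_q}\|z_{I_q}\|^2.
\end{align*}
For the term $k=q$ we used $\mu|I_q|/4\le W_{I_q}/8$.

Now sum~\eqref{eq:round} and~\eqref{eq:ends} over $t\in[t_0,T]$. The last term of~\eqref{eq:ends} contributes at most $W_{I_0}D_i^2/8+W_{I_q}\|z_{I_q}\|^2/8$. Adding the nonnegative quantity $W_{I_0}(D_i^2-\|\Delta_{I_0}\|^2)/4$ to the right side yields
\begin{align*}
\sum_{t=t_0}^T\langle\psi_i(t),z_i(t)\rangle\le{}&W_{I_0}D_i^2-\frac{W_{I_q}}4\|z_i(T)\|^2-\frac14\sum_{k=0}^{q-1}W_{I_k}\|\Delta_{I_k}\|^2\\
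&+\sum_{t=t_0}^T\Big(2\gamma_*\|\psi_i(t)\|^2+\frac\mu2\|z_i(t)\|^2\Big)+\frac1\mu\sum_{k=1}^{q-1}|I_k|(36\omega_{I_k}^2+4e_{I_k}^2).
\end{align*}

\emph{All players.} We have $\langle\psi(t),z(t)\rangle\ge\mu\|z(t)\|^2$ and $\|\psi(t)\|\le\Lambda\|z(t)\|$. Since $2\gamma_*\Lambda^2\le\mu/2$, the sums over $t$ can be dropped after summing over $i$. Let $\mathcal J$ be the set of epochs whose last round lies in $[t_0,T)$. Then
\begin{equation}\label{eq:all}
\begin{split}
&\frac14\sum_iW_{I_i(T)}\|z_i(T)\|^2+\frac14\sum_{J\in\mathcal J}W_J\|\Delta_J\|^2\\
&\qquad\le\sum_iW_{I_i(t_0)}D_i^2+\frac1\mu\sum_{I\subset(t_0,T)}|I|(36\omega_I^2+4e_I^2).
\end{split}
\end{equation}

\emph{Oscillations.} Let $u_j(t)$ be the largest $\|\Delta_J\|$ among the epochs $J\in\mathcal J$ of player $j$ with $|t-\max J|<2|J|$, or zero if there is none. Each $J$ qualifies for at most $4|J|$ rounds, so $\sum_t\|u(t)\|^2\le4\sum_{J\in\mathcal J}|J|\,\|\Delta_J\|^2$.

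Within an epoch $I\subset(t_0,T)$ of player $i$, the strategy of player $j$ changes at most twice. Each change ends an epoch $J\in\mathcal J$ with $\max J\in I$ and $|I|\le2|J|$. Thus $\omega_I\le2(Au(t))_i$ for every $t\in I$, and
\[
\frac{36}{\mu}\sum_{I\subset(t_0,T)}|I|\omega_I^2\le\frac{144\Lambda^2}{\mu}\sum_t\|u(t)\|^2\le\frac{576\Lambda^2}{\mu}\sum_{J\in\mathcal J}|J|\,\|\Delta_J\|^2\le\frac14\sum_{J\in\mathcal J}W_J\|\Delta_J\|^2.
\]
Inserting this in~\eqref{eq:all} finishes the proof.
\end{proof}

\subsection{Asynchronous Distributed Learning Algorithm}
Each player measures time by the logarithm of its tick count $n$. An epoch consists of the ticks with $v\le\log n<v+\delta$. It is split into $KQ$ \emph{slots} of logarithmic length $\lambda=\delta/(KQ)$, so that slot $p$ consists of the ticks with
\[
v+p\lambda\le\log n<v+(p+1)\lambda,\qquad p=0,\ldots,KQ-1.
\]
The slots are grouped into $K$ \emph{frames} of $Q$ consecutive slots, and one slot in each frame is \emph{selected} for probing. We consider three schedules, where $\delta_*=\mu\gamma_*/4$ and $Q_i=5(12N^2+i)$.
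\begin{center}
\begin{tabular}{lcccccc}
\toprule
Schedule&$\gamma$&$\delta$&$K$&$Q$&Selected slot&Radius\\
\midrule
Labelled&$\gamma_*$&$\delta_*Q_i/Q_N$&$12N$&$Q_i$&first&$h_i(\nu)$\\
Anonymous&$\gamma_*$&$\delta_*$&$\lceil32v\rceil$&$160N$&random&$h_i(\nu)$\\
Universal&$1/\log v$&$1/\log^2v$&$\lceil32v\rceil$&$\lceil\log v\rceil$&random&$\min\{h_0,\nu^{-1/(2s)}\}$\\
\bottomrule
\end{tabular}
\end{center}
Random selections are uniform within the frame and independent of everything else. Under the universal schedule, a player needs to know only $s$, $h_0$ and its own strategy set.

\begin{algorithm}[ht]
\caption{Asynchronous Distributed Learning, as run by player $i$}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a schedule and an initial strategy $x_i\in X_i$.
\STATE Play $x_i$ while $\log n<3$, and set $v=3$.
\LOOP
\STATE Read $\gamma,\delta,K,Q$ from the schedule. Set $\lambda=\delta/(KQ)$ and $\nu=\lfloor\lambda e^v/(2r)\rfloor$.
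\STATE Make $\nu$ probes in each selected slot of the epoch. At all other ticks play $x_i$.
\IF{$\nu\ge1$}
\STATE Let $\bar\Gamma_1,\ldots,\bar\Gamma_K$ be the averages of the probes in the selected slots.
\STATE Let $g$ be the minimizer of $\sum_k\|g-\bar\Gamma_k\|$ of least norm. Set $x_i\leftarrow\mathcal P_{X_i}(x_i-\gamma g)$.
\ENDIF
\STATE Set $v\leftarrow v+\delta$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Each slot has at least $\lfloor\lambda e^v\rfloor\ge2r\nu$ ticks, so the probes fit. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let all players run Algorithm~\ref{alg} with the same type of schedule. Let $T\ge2$.\\
(a) With the labelled schedule,
\[
\E\|x(T)-x^*\|^2\le\frac{CL^{2/s}}{\mu^2}\sum_{i=1}^N\Big(\frac{N^3\kappa^2m_i^2\sigma^2}{\rho T}\Big)^a+\frac{P\log T}{T}=O\big(T^{-(s-1)/s}\big).
\]
(b) With the anonymous schedule,
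\[
\E\|x(T)-x^*\|^2\le\frac{CL^{2/s}}{\mu^2}\sum_{i=1}^N\Big(\frac{N\kappa^2m_i^2\sigma^2\log T}{\rho T}\Big)^a+\frac{P\log^2T}{T}.
\]
(c) With the universal schedule, $\E\|x(T)-x^*\|^2=O(T^{-(s-1)/s}\log T)$.
\end{theorem}

For the proof, we identify an epoch or a slot with the rounds from its first tick up to, but excluding, the first tick of the next one. A slot of player $i$ is \emph{clean} if, for every $j\ne i$, it lies inside one epoch of $j$ and meets no selected slot of $j$. Throughout a clean slot, the rivals play a fixed profile of unperturbed strategies. We first show that most selected slots are clean.

\begin{lemma}\label{lem:schedule}
For each schedule there is a deterministic round $t_0$, with $t_0\le P$ for the first two schedules, such that the epochs meeting $[t_0,\infty)$ satisfy (E1), (E2) and the following.
\begin{itemize}
\item[(E3)] For every round $t$ of such an epoch $I$ of player $i$, the ratios $\rho_it/e^v$ and $|I|/(\delta t)$ lie in $[1/2,2]$. Moreover, $\delta\le1/100$ and $\nu\ge\lambda\rho t/(8r)$.
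\item[(E4)] If $I\subset(t_0,\infty)$, then with probability at least $1-e^{-v}$, at least $3K/4$ of its selected slots are clean.
\end{itemize}
Here $v,\delta,\lambda,\nu,K$ are the parameters of $I$.
\end{lemma}
\begin{proof}
\emph{Timing.} Let $\tau_i(u)=t_i(\lceil e^u\rceil)$. Assumption~\ref{as:3}(b) gives $|\rho_i\tau_i(u)e^{-u}-1|\le(2B+1)e^{-u/3}$. In each schedule $1/(\delta\lambda)$ grows at most polynomially in $v$. Hence all epochs with $v$ above some $v_0$ have $\gamma\le\gamma_*$, $\delta\le1/100$, $\lambda e^v\ge2r$ and
\begin{equation}\label{eq:clock}
|\log\tau_i(u)-(u-\log\rho_i)|\le\delta\lambda/100\qquad\text{for }v\le u\le v+\delta.
\end{equation}
For the random schedules we also require $Q\ge160N$.

By~\eqref{eq:clock}, a logarithmic interval $[u,u+\ell)\subset[v,v+\delta)$ with $\ell\ge\lambda$ occupies
\begin{equation}\label{eq:length}
\rho_i^{-1}e^u(e^\ell-1)(1+\vartheta)\ \text{ rounds},\qquad|\vartheta|\le\delta/30.
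\end{equation}
So for every $t\in I$ and every slot $\Sigma$ of $I$, the ratios $\rho_it/e^v$, $|I|/(\delta t)$ and $|\Sigma|/(\lambda t)$ lie in $[0.95,1.05]$. Together with $\nu\ge\lambda e^v/(4r)$, this proves (E3).

If two such epochs share a round, their values of $v$ differ by at most $1+\log(1/\rho)$. After increasing $v_0$, their values of $\delta$, $\lambda$ and $K$ therefore agree within a factor $1.1$. In the labelled schedule this holds because $\lambda$ and $K$ are common to all players and $Q_N/Q_1\le13/12$. This proves (E2). It also shows that a slot of one of the two epochs is at most twice as long as any slot of the other.

In all three schedules, $(e^\delta-1)/\gamma$ does not increase from an epoch $I$ to the next epoch $I'$. By~\eqref{eq:length},
\[
\frac{W_I}{W_{I'}}\ge e^{-\delta}\,\frac{1-\delta/30}{1+\delta/30}\ge1-2\delta,
\qquad\text{so}\qquad W_{I'}-W_I\le\frac{2\delta}{\gamma_{I'}}|I'|.
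\]
The factor $2\delta/\gamma_{I'}$ is at most $\mu/2$ in the first two schedules and tends to zero in the third. This gives (E1), after increasing $v_0$ in the third case.

Take $t_0=\max_i\tau_i(v_0+1)$, so that every epoch meeting $[t_0,\infty)$ has $v>v_0$. In the first two schedules, all requirements hold with $v_0=C\log(2N\kappa(B+1)/\rho)$. Hence $t_0\le P$.

\emph{Collisions under random selection.} Let $I\subset(t_0,\infty)$ be an epoch of player $i$, and condition on the selections of its rivals. A rival $j$ has at most three epochs meeting $I$, with at most $6K$ selected slots in total. Each of these meets at most three slots of $I$. At most two slots of $I$ straddle a change of epoch of $j$. Thus at most $20KN$ slots of $I$ are not clean.

The $K$ selections in $I$ are independent, and the expected number that are not clean is at most $20KN/Q\le K/8$. By Hoeffding's inequality, this number exceeds $K/4$ with probability at most $e^{-K/32}\le e^{-v}$.

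\emph{Collisions under the labelled schedule.} On its own logarithmic scale, player $j$ starts its selected slots at the points $3+kQ_j\lambda$, $k=0,1,\ldots$. Shift these points by $-\log\rho_j$. By~\eqref{eq:clock}, two slots can meet only if their shifted starting points differ by at most $2\lambda$.

Suppose that two selected slots of $I$ both meet selected slots of the same rival $j$. Subtracting the two relations gives integers $0<k<K$ and $k'$ with $|kQ_i-k'Q_j|\le4$. The left side is a multiple of $5$, so $k(KN+i)=k'(KN+j)$. Then $KN+j$ divides $k(i-j)$, which is impossible because $0<|k(i-j)|<KN$.

Each rival therefore spoils at most one selected slot by probing and at most two by changing epoch. At most $3N=K/4$ selected slots are not clean, and (E4) holds with probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t_0$ from Lemma~\ref{lem:schedule}. If $T<2t_0$, the error is at most $D^2\le2t_0D^2/T$, which suffices. Let $T\ge2t_0$. By (E3), no epoch contains both $t_0$ and $T$. We verify~\eqref{eq:err} for an epoch $I\subset(t_0,T)$ of player $i$. Let $\mathcal C\subset\{1,\ldots,K\}$ index its clean selected slots.

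Suppose first that $|\mathcal C|\ge3K/4$. For any vector $y$, the minimizing property of $g_I$ and the triangle inequality give
\[
0\ge\sum_{k=1}^K\big(\|\bar\Gamma_k-g_I\|-\|\bar\Gamma_k-y\|\big)\ge(2|\mathcal C|-K)\|g_I-y\|-2\sum_{k\in\mathcal C}\|\bar\Gamma_k-y\|.
\]
Since $2|\mathcal C|-K\ge2|\mathcal C|/3$, it follows that $\|g_I-y\|\le\frac3{|\mathcal C|}\sum_{k\in\mathcal C}\|\bar\Gamma_k-y\|$. Let $x^{(k)}$ be the strategy profile during the clean slot $k$. Taking $y=\phi_i(x(t))$ proves~\eqref{eq:err} with
\[
e_I=\frac3{|\mathcal C|}\sum_{k\in\mathcal C}\|\bar\Gamma_k-\phi_i(x^{(k)})\|.
\]
Condition on all slot selections of all players. They determine $\mathcal C$ and are independent of the probe directions and the noise. The profile $x^{(k)}$ is determined before slot $k$ begins, so Lemma~\ref{lem:probe} applies to that slot conditionally on its past. By convexity, the conditional mean of $e_I^2$ is at most nine times the mean squared error bound for $\nu$ probes.

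Suppose next that $|\mathcal C|<3K/4$. Replacing $g_I$ by $-\Delta_I/\gamma_I$ leaves~\eqref{eq:update} valid, because $x_I+\Delta_I\in X_i$. After this replacement,~\eqref{eq:err} holds with $e_I=G+D/\gamma_I$. By (E3) and (E4), this case has probability at most $2/(\rho t)$ for every $t\in I$.

For the first two schedules,~\eqref{eq:mse} and (E3) now give
\begin{equation}\label{eq:eI}
\E e_I^2\le CL^{2/s}\Big(\frac{m_i^2\sigma^2}{\lambda\rho t}\Big)^a+\frac{Cm_i^2V}{\lambda\rho t}+\frac{2(G+D/\gamma_I)^2}{\rho t}\qquad\text{for all }t\in I.
\end{equation}
Also by (E3), $W_{I_i(T)}\ge\mu T/10$ and $W_{I_i(t_0)}\le\mu t_0/2$. Proposition~\ref{prop:descent} yields
\[
\E\|x(T)-x^*\|^2\le\frac{20t_0D^2}{T}+\frac{160}{\mu^2T}\sum_{I\subset(t_0,T)}\ \sum_{t\in I}\E e_I^2.
\]
We have $1/\lambda\le CN^3\kappa^2$ in the labelled schedule and $1/\lambda\le CN\kappa^2\log T$ in the anonymous one. Since $\sum_{t\le T}t^{-a}\le sT^{1-a}$ and $\sum_{t\le T}t^{-1}\le1+\log T$, parts (a) and (b) follow.

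For the universal schedule, the first two bounds of Lemma~\ref{lem:probe} give mean squared error $O(\nu^{-a})$ in a clean slot. Up to round $T$ we have $1/\lambda=O(\log T(\log\log T)^3)$ and $1/\gamma_I=O(\log\log T)$. In place of~\eqref{eq:eI} we therefore get
\[
\E e_I^2=O\big(t^{-a}(\log T)^a(\log\log T)^3\big).
\]
By (E3), $1/W_{I_i(T)}=O(T^{-1}\log\log T)$. Proposition~\ref{prop:descent} bounds the error by $O(T^{-a}(\log T)^a(\log\log T)^4)$. This proves (c), because $a<1$.
\end{proof}

Under the assumptions of~\cite{li}, part (a) improves $T^{-1/2}$ to $T^{-2/3}$ and removes the common clock. It uses the player indices and more constants of the game than their algorithm does. Part (c) uses none of these and still gives $T^{-2/3}\log T$, although its hidden constant is not polynomial in the parameters. When $L=0$, as in the Cournot game, part (a) gives $O(T^{-1}\log T)$.

\begin{remark}[Random clocks]
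Suppose that player $i$ ticks in each round with probability $\rho_i$, independently of everything else. Then $t_i(n)$ is a sum of independent geometric variables, and $\E|\rho_it_i(n)-n|^k=O(n^{k/2})$. Dividing by $n^{2k/3}$ and summing over $n$, for $k>6$, shows that the smallest valid $B$ has all moments finite. Since $P$ is polynomial in $B$, the rates in (a) and (b) survive averaging over the clocks.
\end{remark}

\section{Minimax Rate}\label{sec:MR}
We now show that the exponent in Theorem~\ref{thm:main} is optimal, and we find the exact dependence on the parameters under a common clock. Define
\[
b=\frac{2s-2}{2s-1},\qquad S=\sum_{i=1}^Nm_i^b,\qquad \mathcal R(T)=\frac{L^{2/s}}{\mu^2}\,S^{1+a}\Big(\frac{\sigma^2}{T}\Big)^a.
\]
The exponent $b$ satisfies $(2-b)a=b$.

With a common clock, the players can take turns according to a timetable fixed in advance. In cycle $k=1,2,\ldots$, player $i$ makes $q_i=\lceil m_i^b\rceil$ probes of radius $h_i(kq_i)$ while its rivals play their strategies. Let $g_i^k$ be the average of these probes. At the end of the cycle, every player sets $x_i^{k+1}=\mathcal P_{X_i}(x_i^k-g_i^k/(\mu k))$.

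For the lower bound we allow a \emph{center}. In each round it chooses any profile in $\R^d$, adaptively and possibly at random, and observes all $N$ noisy costs. After $T$ rounds it outputs an estimate $\hat x$. A center can simulate any distributed algorithm with any clocks.

\begin{theorem}\label{thm:minimax}
(a) Under Assumptions~\ref{as:1} and~\ref{as:2} and a common clock, taking turns gives, for $T\ge4rS$,
\[
\E\|x(T+1)-x^*\|^2\le C\,\mathcal R(T)+\frac{Cd^3V\log T}{\mu^2T}.
\]
(b) Let $\mu,L,\sigma>0$ and let each $X_i$ be the unit ball. There is $T_1$, polynomial in $d,\sigma,L,1/L,1/\mu$ for fixed $s$, such that for every $T\ge T_1$ and every center, some game has
\[
\E\|\hat x-x^*\|^2\ge c\,\mathcal R(T).
\]
This game has independent $N(0,\sigma^2)$ noise and satisfies Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}(a) with $G=3\mu(1+rh_0)$ and $\Lambda=3\mu$. Its costs are infinitely differentiable and satisfy the H\"older condition jointly in all variables.
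\end{theorem}
\begin{proof}
(a) Let $z^k=x^k-x^*$, let $\E_k$ denote expectation given the earlier cycles, and put $\beta^k=\E_kg^k-\phi(x^k)$. By~\eqref{eq:VI} and Assumption~\ref{as:2}, $\langle\phi(x^k),z^k\rangle\ge\mu\|z^k\|^2$. Also, $2|\langle\beta^k,z^k\rangle|\le\mu\|z^k\|^2+\|\beta^k\|^2/\mu$. Since the projection is nonexpansive,
\[
k\,\E_k\|z^{k+1}\|^2\le(k-1)\|z^k\|^2+\frac1{\mu^2}\Big(\|\beta^k\|^2+\frac{\E_k\|g^k\|^2}{k}\Big).
\]
If $\Gamma$ is one probe of player $i$ in this cycle, then $\E_k\|g_i^k\|^2\le2G^2+2\|\beta_i^k\|^2+\E_k\|\Gamma\|^2/q_i$. Apply~\eqref{eq:mse} with $\nu=kq_i$, and use $(m_i^2/q_i)^a\le m_i^b$. The expression in parentheses is then at most $CL^{2/s}S(\sigma^2/k)^a+Cd^2V/k$. Summing over $k\le n$ gives
\[
\E\|z^{n+1}\|^2\le\frac C{\mu^2}\Big(L^{2/s}S\Big(\frac{\sigma^2}{n}\Big)^a+\frac{d^2V(1+\log n)}{n}\Big).
\]
A cycle lasts at most $4rS$ rounds, so $T$ rounds complete $n\ge T/(8rS)$ cycles. Since $S\le d$, the claim follows.

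(b) We adapt the radial cutoff that Zhang et al.~\cite{zhang} use for a single objective. Here each player has its own radius, and each cutoff acts on the whole profile. This makes the players compete for informative rounds.

\emph{The games.} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For a unit vector $u\in\R^d$, put $\Psi_u(y)=\langle u,y\rangle\chi(\|y\|^2)$. The map $y\mapsto\|y\|^2$ has only two nonzero derivatives, both of norm at most $2$ on the unit ball. By the chain and product rules, the derivatives of $\Psi_u$ up to order $r+1$ are bounded independently of $d$ and $u$ (see also~\cite[Lemma~4.1]{zhang}). Hence some $H=H(s)\ge1$ bounds the gradient of $\Psi_u$, its Hessian, and the $(s-r)$-H\"older constant of its $r$-th derivative.

Set
\[
\pi_i=\frac{m_i^b}{S},\qquad \eta_i=\Big(\frac{m_i^2\sigma^2}{L^2\pi_iT}\Big)^{1/(2s)},\qquad \varepsilon_i=\frac{L\eta_i^{s-1}}{2H}.
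\]
Using $(2-b)a=b$, we find
\begin{equation}\label{eq:eps}
\varepsilon_i^2=\frac{\mu^2\pi_i\mathcal R(T)}{4H^2},\qquad \varepsilon_i^2\eta_i^2\le\frac{m_i^2\sigma^2}{4\pi_iT}.
\end{equation}
For $\theta=(\theta_1,\ldots,\theta_N)\in\{-1,1\}^d$, define
\[
f_i^\theta(y)=\mu\|y_i\|^2-\frac{\varepsilon_i}{\sqrt{m_i}}\langle\theta_i,y_i\rangle\,\chi\Big(\frac{\|y\|^2}{\eta_i^2}\Big),\qquad x_i^\theta=\frac{\varepsilon_i\theta_i}{2\mu\sqrt{m_i}}.
\]
Since $s>2$, there is a polynomial threshold $T_1$ beyond which, for all $i$,
\[
\eta_i\le1,\qquad L\eta_i^{s-2}\le2\mu/N,\qquad \|x^\theta\|<\eta_i/2.
\]

The second term of $f_i^\theta$ has the form $-\varepsilon_i\eta_i\Psi_u(y/\eta_i)$. Its $r$-th derivative has H\"older constant at most $L/2$. Its Hessian has norm at most $\mu/N$, and its gradient has norm at most $\mu$. Thus $\phi(y)$ is $2\mu y$ plus a $\mu$-Lipschitz map, and we may take $A_{ij}=2\mu\mathbf 1_{\{i=j\}}+\mu/N$. All the stated assumptions follow. Every cutoff equals $1$ near $x^\theta$, so $\phi(x^\theta)=0$ and $x^\theta$ is the equilibrium.

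\emph{Information.} Let $\mathbb P_\theta$ be the law of the center's queries $y^1,\ldots,y^T$, observations and output. Let $\theta^{il}$ be $\theta$ with the sign $\theta_{il}$ flipped. The flip changes only $f_i^\theta$, and only where $\|y\|\le\eta_i$. The squared change is at most $(4\varepsilon_i^2\eta_i^2/m_i)\,y_{il}^2/\|y\|^2$, with the convention $0/0=0$. The chain rule for the Kullback--Leibler divergence and~\eqref{eq:eps} give
\[
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{il}})\le\frac{m_i}{2\pi_iT}\,\E_\theta\sum_{t=1}^T\frac{(y_{il}^t)^2}{\|y^t\|^2}.
\]
The weights $\pi_i/m_i$ sum to one over the pairs $(i,l)$, and for every $\theta$,
\[
\sum_{i,l}\frac{\pi_i}{m_i}\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{il}})\le\frac12.
\]
By the inequalities of Pinsker and Jensen, the same weighted average of the total variation distances is at most $1/2$.

\emph{Error.} We conclude by Assouad's argument. Draw $\theta$ uniformly and estimate $\theta_{il}$ by the sign of $\hat x_{il}$. For two equally likely hypotheses at total variation distance $\alpha$, every test errs with probability at least $(1-\alpha)/2$. So the weighted average probability of a wrong sign is at least $1/4$. By~\eqref{eq:eps}, a wrong sign at $(i,l)$ contributes at least
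\[
\frac{\varepsilon_i^2}{4\mu^2m_i}=\frac{\pi_i}{m_i}\cdot\frac{\mathcal R(T)}{16H^2}
\]
to $\|\hat x-x^\theta\|^2$. The mean squared error, averaged over $\theta$, is therefore at least $\mathcal R(T)/(64H^2)$.
\end{proof}

Once $T$ exceeds a polynomial threshold, the two bounds agree up to a factor depending only on $s$. With a common clock and a timetable, exchanging information during play thus improves the worst-case error by at most a constant factor. For the smoothness $s=3$ considered in~\cite{li}, the minimax error has order
\[
\frac{L^{2/3}\sigma^{4/3}}{\mu^2}\Big(\sum_{i=1}^Nm_i^{4/5}\Big)^{5/3}T^{-2/3}.
\]

If all $m_i$ are equal, then $\mathcal R(T)=\mu^{-2}L^{2/s}N^{1/s}(d^2\sigma^2/T)^a$. In this case the leading term of Theorem~\ref{thm:main}(b) is $C(\kappa^2\log T/\rho)^a\,\mathcal R(T)$. The games in the lower bound have $\kappa=3$. Hence, for bounded $\kappa$ and $1/\rho$, anonymous players with private clocks match the center up to the factor $(\log T)^a$, jointly in $T$, $N$ and $d$.

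\section{Conclusions}\label{sec:con}
Players who exchange no information and share no clock can learn the equilibrium of a strongly monotone game at the optimal rate $T^{-(s-1)/s}$. Under a common clock, we also determined how the minimax error depends on the number of players and their dimensions. We do not know whether private clocks allow the exact order $\mathcal R(T)$, with no logarithm and no dependence on $\kappa$. Clocks without limiting speeds are also outside our analysis.

\end{document}
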